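# Biomarker selection by normalizing the smoothed weighted Youden index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diagnostic scores can be built by maximizing a smoothed weighted Youden index over coefficient vectors of unit norm, with a penalty added to discard irrelevant biomarkers. We ask whether the normalization can do the selecting by itself. We remove the penalty and normalize in $\ell_q$ with $0<q<1$. We assume a fixed set of relevant biomarkers with fixed coefficients, sub-Gaussian measurements, smoothness and curvature conditions, and a bandwidth $h\asymp n^{-\alpha}$ with $0<\alpha<(2-q)/(6-q)$. If the number $p$ of candidates has logarithm at most a small multiple of $nh^{(6-q)/(2-q)}$, then with probability tending to one the only near-optimal stationary point is the oracle estimator. When the irrelevant biomarkers are independent standard normal noise, we find the exact multiple at which the global maximizer stops selecting correctly. The transition is discontinuous. At $h\asymp n^{-1/5}$, the number of false selections jumps from zero to at least a power of $n$, and the loss in the index jumps from $O_p(n^{-4/5})$ to at least order $n^{-2/5}$. In the same model and at that bandwidth, no $q\ge1$ selects consistently.

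## 1. Introduction

A diagnostic study may record many biomarkers, while the test that reaches the clinic should use only a few. The weighted Youden index (Li et al., 2013) is a convenient target for building such a test, since it yields a cutoff and lets sensitivity and specificity carry different weights. Sun et al. (2025) smooth its empirical version with the normal distribution function, impose $\|\omega\|=1$ on the coefficients, and subtract a SCAD penalty. The smoothing is there for computation, the norm for identifiability, and the penalty for selection.

Work on sparse rules for criteria of this kind falls into two groups. The first keeps the discontinuous maximum score criterion and restricts or penalizes the model size. Chen and Lee (2018) and Mukherjee et al. (2021) obtain risk bounds and convergence rates in this way.

The second group smooths the criterion, following Horowitz (1992), and adds a sparsity penalty. It includes Salaroli and Pardo (2023) and Sun et al. (2025). The closest high-dimensional theory is that of Feng et al. (2022), who fix the coefficient of a biomarker known to be relevant and use a lasso penalty. With $s$ relevant biomarkers and second-order smoothing, their rate is $(s\log p/n)^{2/5}$ under restricted strong convexity of the empirical risk. Feng et al. (2023) develop tests in that setting.

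In both groups, the normalization serves to fix the scale. We ask whether it can also select the biomarkers, with no penalty at all. For the unsmoothed index it cannot, because that index is scale invariant. After smoothing, however, the normalization determines how much each rule is blurred, and blurring a good rule lowers its index. An $\ell_q$ normalization with $q<1$ blurs dense rules more than sparse ones.

We determine when this effect is strong enough, for a fixed set of relevant biomarkers and under the conditions of Section 2.3. The governing quantity is

$$\ell_n=nh^{(6-q)/(2-q)}.$$

If $\log p/\ell_n$ is small, the unpenalized criterion has a single near-optimal stationary point, and it is the oracle estimator. This requires no single-index model, no irrepresentable condition and no known relevant biomarker. For independent standard normal noise biomarkers, we find the exact critical value of $\log p/\ell_n$ and show that many false biomarkers enter together beyond it. To our knowledge, neither selection by normalization nor an exact selection threshold has been established for a smoothed Youden or maximum score estimator.

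Several related ideas appear elsewhere. The penalty that arises implicitly here behaves locally like the bridge penalty (Frank and Friedman, 1993; Knight and Fu, 2000). Bianco et al. (2019) use an explicit scale-invariant penalty in logistic regression. Jordan et al. (2021) find sparsity without an explicit sparsity penalty in kernel feature selection, through a different mechanism. Models for our two main statements are the uniqueness of stationary points under nonconvex penalties (Loh and Wainwright, 2017) and the sharp lasso threshold (Wainwright, 2009).

Section 2 defines the estimator and lists the conditions. Section 3 states its selection properties, Section 4 gives an algorithm, and Section 5 evaluates the threshold for normal populations. Section 6 discusses limitations. All proofs are in the supplementary material that follows.

## 2. Preliminaries

### 2.1 Notations

We observe independent samples $X_1,\dots,X_{n_1}$ from the diseased population ($D=1$) and $Y_1,\dots,Y_{n_0}$ from the healthy population ($D=0$). Each observation is a vector $T$ of $p$ biomarkers, and $n=n_0+n_1$. For a fixed weight $\pi\in(0,1)$, put $\pi_1=\pi$, $\pi_0=1-\pi$ and

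$$F(\omega,c)=\pi_1\mathbb P(\omega^TX>c)-\pi_0\mathbb P(\omega^TY>c).$$

The rule $\omega^TT>c$ has weighted Youden index $2F(\omega,c)+1-2\pi$.

Write $\|\omega\|_q=(\sum_j|\omega_j|^q)^{1/q}$, $\|\cdot\|=\|\cdot\|_2$ and $\Omega_q=\{\omega:\|\omega\|_q=1\}$. Let $\theta_0=(\omega_0,c_0)$ maximize $F$, scaled so that $\omega_0\in\Omega_q$, and let $F_0=F(\theta_0)$. The support of $\omega_0$ is $A=\{1,\dots,s\}$. We call the biomarkers in $A$ relevant and the others null.

### 2.2 Estimation

Up to an additive constant, the smoothed criterion of Sun et al. (2025) is

$$S_n(\omega,c;h)=\frac{\pi_1}{n_1}\sum_{i=1}^{n_1}\Phi\Big(\frac{\omega^TX_i-c}{h}\Big)-\frac{\pi_0}{n_0}\sum_{j=1}^{n_0}\Phi\Big(\frac{\omega^TY_j-c}{h}\Big).$$

We study

$$\hat\theta=(\hat\omega,\hat c)\in\arg\max_{\Omega_q\times\mathbb R}S_n(\omega,c;h).\tag{1}$$

The *oracle estimator* solves (1) with the null coefficients held at zero. A point of $\Omega_q\times\mathbb R$ is *stationary* if the derivative of $S_n(\cdot\,;h)$ vanishes along the manifold of points whose coefficients have the same signs and zeros. Every local maximizer is stationary.

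Two elementary identities drive the analysis. For $t>0$,

$$S_n(\theta/t;h)=S_n(\theta;th),\qquad \partial_bS_n(\theta;b)=b\,\partial_c^2S_n(\theta;b).\tag{2}$$

The second is the heat equation. By the first, adding null coefficients $u$ to $\omega_0$ and renormalizing raises the bandwidth to $h(1+\|u\|_q^q)^{1/q}$. By the second, this costs roughly a multiple of $h^2\|u\|_q^q$. That cost equals the quadratic cost of a coefficient at size $h^{2/(2-q)}$. Comparing this size with the noise level $\{\log p/(nh)\}^{1/2}$ suggests the quantity $\ell_n$.

### 2.3 Regularity conditions

The dimension $p\ge s$ may grow with $n$. The constant $C_0$ does not.

* **(C1)** $n_d/n\to\rho_d\in(0,1)$. The number $s$, the laws of $X_A$ and $Y_A$, and $(\omega_{0A},c_0)$ do not depend on $n$.
* **(C2)** For every unit vector $a$, the variables $a^TX$ and $a^TY$ have sub-Gaussian norm at most $C_0$.
* **(C3)** In each group, the conditional density of the first biomarker given the others has three continuous derivatives. The density and these derivatives are bounded by $C_0$.
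* **(C4)** Whenever $\|\omega\|=\|\omega_0\|$,
$$F_0-F(\omega,c)\ge C_0^{-1}\min\{1,\|(\omega,c)-\theta_0\|^2\}.$$

Condition (C3) asks for one relevant biomarker with a smooth conditional law, and the estimator does not use its identity. Condition (C4) says that the optimal rule is unique and nondegenerate. Null biomarkers may be correlated with the relevant ones and with the disease. Theorems 3 and 4 also use the following condition.

* **(C5)** In both groups, the null biomarkers are independent $N(0,1)$ variables, independent of the relevant ones.

Let $f_d$ be the density of $\omega_0^TT$ in group $d$, and let $R=\int\phi^2$, where $\phi=\Phi'$. Define

$$\kappa=\pi_1f_1'(c_0)-\pi_0f_0'(c_0),\qquad v=R\sum_{d=0}^1\frac{\pi_d^2f_d(c_0)}{\rho_d}.$$

Both are positive by Lemma 1.

## 3. The $\ell_q$-normalized smoothed Youden index estimation

Except in Theorem 4, we assume

$$0<q<1,\qquad h\asymp n^{-\alpha},\qquad 0<\alpha<\frac{2-q}{6-q}.\tag{3}$$

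Then $\ell_n$ grows as a power of $n$. The bandwidth $(n_0n_1)^{-0.1}$ used by Sun et al. (2025) has $\alpha=1/5$, which satisfies (3) for every $q<1$.

### 3.1 Selection and oracle properties

**Theorem 1 [Uniqueness and sparsity].** *Assume (C1)–(C4) and (3). There are constants $\delta,\eta>0$ such that, if $\log p\le\delta\ell_n$, the following holds with probability tending to one. Exactly one stationary point satisfies $S_n(\theta;h)\ge F_0-\eta$. It is the unique solution of (1), it equals the oracle estimator, and its support is $A$.*

The margin $\eta$ does not shrink with $n$. Thus no stationary point with a value close to the maximum contains a false biomarker.

For the limit law, put $Z=(T,-1)$ and $I=\{2,\dots,s,p+1\}$. Let $\hat\beta$ consist of the $I$-coordinates of $\omega_{01}\hat\theta/\hat\omega_1-\theta_0$. Up to the factor $\omega_{01}$, these are the errors in the ratios $\hat\omega_j/\hat\omega_1$ and $\hat c/\hat\omega_1$. Define

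$$H_I=-\nabla_I^2F(\theta_0),\qquad \psi=\tfrac12\nabla_I\partial_c^2F(\theta_0)-\kappa\,\nabla_I\|\omega\|_q\big|_{\theta_0},$$

$$V=R\sum_{d=0}^1\frac{\pi_d^2f_d(c_0)}{\rho_d}\,\mathbb E\big[Z_IZ_I^T\mid\omega_0^TT=c_0,\ D=d\big].$$

**Theorem 2 [Rate and asymptotic normality].** *Under the assumptions of Theorem 1, including $\log p\le\delta\ell_n$,*

$$\hat\beta=O_p\{h^2+(nh)^{-1/2}\},\qquad F_0-F(\hat\theta)=O_p\{h^4+(nh)^{-1}\}.$$

*If also $\alpha\ge1/5$, then*

$$\sqrt{nh}\,\big(\hat\beta-h^2H_I^{-1}\psi\big)\xrightarrow{d}\mathcal N\big(0,H_I^{-1}VH_I^{-1}\big).$$

At $\alpha=1/5$ the rate is $n^{-2/5}$, with no factor of $\log p$. For $1/5<\alpha<(2-q)/(6-q)$ the bias is negligible, so one bandwidth gives both exact selection and a centered normal limit. The scale $\sqrt{nh}$ is that of Horowitz (1992).

### 3.2 The exact selection threshold

The function $y/2+y^{q-1}/q$ on $(0,\infty)$ has minimum $M_q$ at $y_q$, where

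$$y_q=\Big\{\frac{2(1-q)}q\Big\}^{1/(2-q)},\qquad M_q=\frac{2-q}{2(1-q)}\,y_q.$$

Set

$$\Lambda^*=\frac{\kappa^2M_q^2}{2v}.$$

**Theorem 3 [Sharp threshold].** *Assume (C1)–(C5) and (3), and let $\log p/\ell_n\to\Lambda\in(0,\infty)$.*

*(a) If $\Lambda<\Lambda^*$, then with probability tending to one the solution of (1) is unique, equals the oracle estimator and has support $A$. The conclusions of Theorem 2 hold.*

*(b) If $\Lambda>\Lambda^*$, there is a constant $C$ such that, with probability tending to one, every solution of (1) satisfies*

$$\#\{j>s:\hat\omega_j\ne0\}\ge C^{-1}h^{-2q/(2-q)},\qquad C^{-1}h\le\|\hat\omega_{A^c}\|\le Ch,$$

$$F_0-F(\hat\theta)\ge C^{-1}h^2.$$

The constant $\Lambda^*$ is the point at which the best single null biomarker becomes worth including. Part (a) shows that no combination of null biomarkers becomes worth including earlier. This does not follow from a quadratic expansion, because such a combination can move the scores by a full bandwidth. The proof uses a martingale whose bandwidth decreases as the null biomarkers are revealed.

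The restriction to $q<1$ is necessary at the usual bandwidth.

**Theorem 4 [Convex normalizations].** *Assume (C1)–(C5) and $p>s$. Let $P_n$ be the probability that some solution of (1) is supported within $A$.*

*(a) If $q>1$, then $P_n=0$ for every $h>0$.*

*(b) If $q=1$ and $h\asymp n^{-1/5}$, then $P_n\le e^{-(p-s)/C}+o(1)$ for some constant $C$.*

## 4. Gradient ascent algorithm

### 4.1 A smooth parametrization

Power parametrizations are a known way to remove the cusps of $\ell_q$ (Hoff, 2017; Kolb et al., 2023). Put $\omega_j(z)=\operatorname{sgn}(z_j)|z_j|^{2/q}$. Then $\omega(z)\in\Omega_q$ exactly when $\|z\|=1$, and $L(z,c)=S_n(\omega(z),c;h)$ is twice continuously differentiable. For $q=2/3$, one keeps the Euclidean constraint and simply cubes the coefficients.

**Algorithm 1.** Starting from $(z,c)$ with $\|z\|=1$, repeat the following steps.

1. Compute $g_z=\nabla_zL-(z^T\nabla_zL)z$ and $g_c=\partial_cL$, and put $g=(g_z,g_c)$.
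2. Put $z_t=(z+tg_z)/\|z+tg_z\|$ and $c_t=c+tg_c$. Find the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $L(z_t,c_t)\ge L(z,c)+t\|g\|^2/2$.
3. Replace $(z,c)$ by $(z_t,c_t)$.

### 4.2 Convergence analysis

**Theorem 5 [Convergence].** *Under the assumptions of Theorem 1, including $\log p\le\delta\ell_n$, the following holds with probability tending to one. From every starting point with $L\ge F_0-\eta$, the iterates $(\omega(z),c)$ converge to the oracle estimator.*

*Any pilot estimator that is consistent for $\theta_0$ in Euclidean norm, up to a positive scale factor, supplies such a starting point with probability tending to one: keep its $\lceil\log n\rceil$ largest coefficients in absolute value and rescale the rule to $\Omega_q\times\mathbb R$.*

## 5. Binormal example

Let $X\sim\mathcal N(\mu,I_p)$ and $Y\sim\mathcal N(0,I_p)$, where $\mu$ has $s$ fixed nonzero entries, and put $m_0=\|\mu\|$. For $\|\omega\|=1$,

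$$F(\omega,c)=\pi_1\Phi(\omega^T\mu-c)-\pi_0\Phi(-c),\qquad m_0-\omega^T\mu=\tfrac12m_0\|\omega-\mu/m_0\|^2.$$

This function has a positive derivative in $\omega^T\mu$. At $\omega^T\mu=m_0$, it has a unique nondegenerate maximum in $c$, which exceeds its limits at $\pm\infty$ and is attained at $t_0=m_0/2+m_0^{-1}\log(\pi_0/\pi_1)$. Hence (C4) holds, and (C2), (C3) and (C5) are immediate.

The optimal score has standard deviation $\sigma=m_0/\|\mu\|_q$. Direct calculation gives $\kappa=\pi_0\phi(t_0)m_0/\sigma^2$ and

$$\Lambda^*=\frac{M_q^2\,\pi_0\phi(t_0)\,m_0^2}{2R\sigma^3(\pi_1/\rho_1+\pi_0/\rho_0)}.$$

Take $q=2/3$, so that $M_q=2$ and $\ell_n=nh^4$. With equal group sizes and equal nonzero entries of $\mu$, we have $\Lambda^*=\pi_0\phi(t_0)m_0^2s^3/R$. At $h\asymp n^{-1/5}$, Theorem 3 gives the following.

| Limit of $\log p/(nh^4)$ | False biomarkers | Loss in weighted Youden index |
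|---|---|---|
| Below $\Lambda^*$ | None | $O_p(n^{-4/5})$ |
| Finite and above $\Lambda^*$ | At least order $n^{1/5}$ | At least order $n^{-2/5}$ |

## 6. Discussion

Once the weighted Youden index is smoothed, its normalization becomes a statistical choice. Under our conditions, an $\ell_q$ normalization with $q<1$ selects the relevant biomarkers from exponentially many candidates without a penalty parameter.

The results have limits. The relevant coefficients are fixed, whereas Feng et al. (2022) allow their number to grow. With fixed coefficients, thresholding and refitting a consistent estimator can also recover $A$; our results show when the unpenalized criterion does so unaided. The constant $\Lambda^*$ is proved only under (C5) and only for global maximizers. Algorithm 1 needs a good start, and we give no bound on its iteration count.

The analysis is asymptotic, and we report no simulations. Relative to Euclidean normalization, the bandwidth at the optimal rule is inflated by a factor of up to $s^{1/q-1/2}$. The units of the biomarkers and the constant in $h$ will therefore matter in moderate samples.

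## Supplementary material

### S.1 Conventions and localization

We write w.h.p. for "with probability tending to one". Constants in $C$, $O(\cdot)$ and $\lesssim$ do not depend on $n$, $p$ or the small radius $r$ below. The variable $W$ is standard normal, and $\phi_b(x)=\phi(x/b)/b$.

Pool the observations as $Z_i=(T_i,-1)$, with weights $w_i=\pi_1/n_1$ or $-\pi_0/n_0$ according to the group. Let $\mathbb P_{n,d}$ and $\mathbb P_d$ denote the empirical and population means in group $d$. The coordinate vectors are $e_j$, and $e=e_{p+1}$ is the cutoff direction.

Every point of $\Omega_q\times\mathbb R$ with $\omega_1\omega_{01}>0$ is uniquely of the form $(\theta_0+\Delta)/N(\Delta)$. Here $\Delta_1=0$, and $N(\Delta)$ is the $\ell_q$ norm of the first $p$ coordinates of $\theta_0+\Delta$. Write $\Delta=\beta+u$, with $\beta$ supported on $I$ and $u$ on the null coordinates. Put $F(\Delta)=F(\theta_0+\Delta)$ and

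$$S_n(\Delta,b)=\sum_iw_i\Phi\{(\theta_0+\Delta)^TZ_i/b\},\qquad S=\mathbb ES_n,\qquad G=S_n-S.$$

For these functions, $\nabla$ means differentiation in $\Delta$ at fixed $b$. By (2), the criterion in (1) is

$$Q(\Delta)=S_n(\Delta,b(\Delta)),\qquad b(\Delta)=hN(\Delta).$$

Let $B_r=\{\Delta:\|\Delta\|\le r,\ b(\Delta)\le r\}$. We take $r$ small enough that on $B_r$ we have $N\ge1/2$ and $|\beta_j|\le|\omega_{0j}|/2$ for $2\le j\le s$.

**Lemma 1.** *The derivatives of $F$ and $S$ in $\Delta$ of orders one to four are bounded in operator norm. The matrix $H=-\nabla^2F(0)$ has eigenvalues in $[1/C,C]$, with $e^THe=\kappa$, and $v>0$. Moreover,*

$$\|\nabla S(\Delta,b)+H\Delta\|\lesssim\|\Delta\|^2+b^2,\qquad\|\nabla^2S(\Delta,b)+H\|\lesssim\|\Delta\|+b,$$

*and $\nabla S(0,b)=\frac12b^2\nabla\partial_c^2F(0)+O(b^3)$.*

*Proof.* Condition on all biomarkers but the first. By (C3), the derivative of $\mathbb P_d\{(\theta_0+\Delta)^TZ>0\}$ in unit directions $a_1,\dots,a_l$, for $l\le4$, is at most $C\,\mathbb P_d\prod_j|a_j^TZ|$. This is bounded by (C2).

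The map $\theta\mapsto\omega_{01}\theta/\theta_1$ is Lipschitz near $\theta_0$. So (C4) gives $F_0-F(\Delta)\gtrsim\|\Delta\|^2$ near zero, which bounds $H$ from below. In particular $\kappa>0$, so some $f_d'(c_0)\ne0$. That forces $f_d(c_0)>0$, and hence $v>0$.

The remaining claims follow by Taylor expansion from $\nabla F(0)=0$ and $S(\Delta,b)=\mathbb EF(\Delta+bWe)$. ∎

In the next two lemmas, $0<q\le1$, $h\asymp n^{-\alpha}$ with $\alpha>0$, and $\epsilon$ is any sequence with

$$\{\log(np)/(nh)\}^{1/2}\le\epsilon=o(h).$$

**Lemma 2.** *We have $\sup_{\Omega_q\times\mathbb R}|S_n(\theta;h)-\mathbb ES_n(\theta;h)|=o_p(1)$. For every $r>0$ there is $\eta>0$ such that w.h.p. the set $\{\theta\in\Omega_q\times\mathbb R:S_n(\theta;h)\ge F_0-\eta\}$ is nonempty, compact and represented within $B_r$.*

*Proof.* Symmetrization and contraction (Boucheron et al., 2013, Chapter 11) give

$$\mathbb E\sup_{\|\theta\|_1\le M}\big|(\mathbb P_{n,d}-\mathbb P_d)\Phi(\theta^TZ/h)\big|\le\frac{4M}h\,\mathbb E\Big\|\frac1{n_d}\sum_i\varepsilon_iZ_i\Big\|_\infty\lesssim\frac{M\epsilon}{\sqrt h},$$

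where the $\varepsilon_i$ are random signs and the sum is over group $d$. Since $\|\omega\|_1\le1$ on $\Omega_q$, taking $M=1+\log n$ handles $|c|\le\log n$. Also, w.h.p. $\max_j\mathbb P_{n,d}|T_j|\le C$. For $|c|>\log n$, Markov's inequality then shows that the empirical and population means are uniformly within $o(1)$ of the same value, $0$ or $1$. This proves the first claim.

Put $t=\|\omega_0\|/\|\omega\|$, so that $\mathbb ES_n(\theta;h)=\mathbb EF(t\omega,tc+thW)$. With probability at least $\Phi(-1)$, we have $|tc-c_0+thW|\ge|tc-c_0|+th$. Hence (C4) gives

$$F_0-\mathbb ES_n(\theta;h)\gtrsim\min\{1,\|t\theta-\theta_0\|^2+t^2h^2\}.$$

If the left side is at most $2\eta$ and $\eta$ is small, then $N=\omega_{01}/\omega_1=t\{1+O(\sqrt\eta)\}$. Thus $\|\Delta\|+b(\Delta)\lesssim\sqrt\eta$. The set is therefore bounded and represented within $B_r$. It is closed, and w.h.p. it contains $\theta_0$. ∎

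### S.2 Deviation bounds

Call a vector *$k$-sparse* if its first coordinate is zero and at most $k$ of its null coordinates are nonzero.

**Lemma 3.** *W.h.p. the following bounds hold for all $1\le k\le\epsilon^{-2}$, all $k$-sparse $\Delta$ with $\|\Delta\|\le1$, all $k$-sparse unit vectors $a,a'$, all $b\in[h/2,1]$ and $1\le l\le4$:*

$$\Big|(\mathbb P_{n,d}-\mathbb P_d)\,b^{-1}\Phi^{(l)}\{(\theta_0+\Delta)^TZ/b\}(a^TZ)(a'^TZ)\Big|\lesssim\sqrt k\,\epsilon,\qquad\mathbb P_{n,d}(a^TZ)^2\lesssim1.\tag{4}$$

*Consequently, an $l$th derivative of $G$ in $k$-sparse unit directions, at most two of which differ from $e$, is $O(\sqrt k\,\epsilon\,b^{1-l})$. Also,*

$$nR\sum_iw_i^2\phi_b\{(\theta_0+\Delta)^TZ_i\}=v+O(\|\Delta\|+b+\sqrt k\,\epsilon)+o(1).\tag{5}$$

*Proof.* We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). If $\mathbb E|U|^j\le j!\,\sigma^2B^{j-2}/2$ for all $j\ge2$, then a mean of $n$ independent copies of $U$ is within $\sqrt{2\sigma^2x/n}+Bx/n$ of $\mathbb EU$ with probability at least $1-2e^{-x}$.

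Let $U$ be the first function in (4). The factors $a^TZ$ and $a'^TZ$ do not involve the first biomarker. Integrating over that biomarker and then using (C2) gives $\mathbb E|U|^j\le j!\,C^jb^{1-j}$. So we may take $\sigma^2,B\lesssim1/b$. For $(a^TZ)^2$ we may take $\sigma^2,B\lesssim1$.

W.h.p. $\max_{ij}|Z_{ij}|\le n$. On this event, for fixed supports, all the means are $n^C$-Lipschitz in $(\Delta,b,a,a')$. A net of $(np)^{Ck}$ points, counting the choice of supports, therefore approximates them within $1/n$. Take $x=C'k\log(np)$ with $C'$ large, and sum over the net and over $k$. Since $k\epsilon^2\le1$, this proves (4).

The derivative bounds follow because $e^TZ=-1$. For (5), the proof of Lemma 1 gives $\mathbb P_d\phi_b\{(\theta_0+\Delta)^TZ\}=f_d(c_0)+O(\|\Delta\|+b)$. ∎

Now assume (3) and $\log p\le\bar\Lambda\ell_n$ for a fixed $\bar\Lambda>0$. Put

$$\tau=h^{2/(2-q)},\qquad\epsilon=\sqrt{2\bar\Lambda}\,\tau,\qquad K=\lceil\tau^{-1-q}\rceil.$$

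Then $h^2=\tau^{2-q}$, $\ell_n=nh\tau^2$, $\tau=o(h)$ and $K\epsilon^2\to0$, so Lemmas 2 and 3 apply. Let $u^{[k]}$ retain the $k$ largest entries of $u$ in absolute value, and put $\bar u=u^{[K]}$.

**Lemma 4.** *W.h.p., uniformly over $\Delta=\beta+u\in B_r$ with $b=b(\Delta)$, and with constants independent of $\bar\Lambda$:*

1. $|S_n(\Delta,b)-S_n(\beta+\bar u,b)|\lesssim h^{1+1/q}\|u\|_q$.
2. *For every $k\ge1$, if $\Delta$ and the unit vector $a$ are $k$-sparse, then $|a^T\nabla G(\Delta,b)|\lesssim\sqrt k\,\epsilon$.*
3. $|\partial_c^2G(\Delta,b)|\le C\sqrt{\bar\Lambda}+o(1)$.

*Proof.* We use the block decomposition of Candès et al. (2006). Split $u-\bar u$, in decreasing order of magnitude, into blocks of $K$ coordinates. Entries of the $l$th block are at most $\|u\|_q(lK)^{-1/q}$. Since $q<1$, the Euclidean norms of the blocks sum to $O(\zeta)$, where

$$\zeta=K^{1/2-1/q}\|u\|_q\le h^{1+1/q}\|u\|_q.$$

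By (4) and (C2), $(u-\bar u)^TZ$ has empirical and population $L_2$ norms $O(\zeta)$. Using $\|u\|_q\le N$, $b=hN$ and $q+1/q>2$, we also have

$$\zeta/b^2\le2\sqrt K\,\tau\cdot\tau^{q+1/q-2}=o(\sqrt K\epsilon)=o(1).\tag{6}$$

*Part 1.* Expand at $\beta+\bar u$. Applying Lemmas 1 and 3 to each block bounds the linear term by $C\zeta$. The remainder is at most $C\zeta^2/b^2=o(\zeta)$.

*Part 2.* For $k\le K$, use Lemma 3. Suppose $k>K$. For a $K$-sparse unit direction, the Cauchy–Schwarz inequality shows that replacing $u$ by $\bar u$ changes the directional derivative of $G$ by $O(\zeta/b^2)$. By Lemma 3 and (6), that derivative is $O(\sqrt K\epsilon)$. Now split $a$ into at most $2k/K$ orthogonal $K$-sparse pieces. Their norms sum to at most $\sqrt{2k/K}$.

*Part 3.* Let $k_0=\lceil\tau^{-q}\rceil$. Lemma 3 gives

$$|\partial_c^2G(\beta+u^{[k_0]},b)|\lesssim\sqrt{k_0}\,\epsilon/h\lesssim\sqrt{\bar\Lambda}.$$

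The step from $u^{[k]}$ to $u^{[\min(2k,K)]}$ has length at most $Nk^{1/2-1/q}$. It changes $\partial_c^2G$ by at most

$$C\sqrt k\,\epsilon\,b^{-2}Nk^{1/2-1/q}\lesssim\epsilon h^{-2}k^{1-1/q}.$$

The sum over $k=k_0,2k_0,\dots$ is $O(\epsilon h^{-2}\tau^{1-q})=O(\sqrt{\bar\Lambda})$. Expanding as in Part 1, the last step from $\bar u$ to $u$ contributes $O(\sqrt K\epsilon\zeta/b^2+\zeta^2/b^4)=o(1)$. ∎

### S.3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Take $\bar\Lambda=\delta$, with $\delta$ and $r$ small, and take $\eta$ from Lemma 2. Suppose $\Delta=\beta+u\in B_r$ is stationary and $u$ has $k\ge1$ nonzero entries. Write $\theta=\theta_0+\Delta$, $b=b(\Delta)$ and $m=\|u\|_q^q$.

By Lemmas 1 and 4, $\hat\kappa=-\partial_c^2S_n(\Delta,b)$ lies in $[\kappa/2,2\kappa]$. By (2) and the chain rule, stationarity gives

$$\partial_cS_n=0,\qquad\partial_jS_n=\lambda\operatorname{sgn}(\theta_j)|\theta_j|^{q-1},\qquad\lambda=\hat\kappa h^2N^{2-q},\tag{7}$$

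for each $2\le j\le p$ with $\theta_j\ne0$. Note that $h^2\lesssim\lambda\lesssim b^2$.

If $m\le1$, then $b\lesssim h$. If $m>1$, then $N^q\lesssim m$ and so $b^2\lesssim\lambda m$. In either case,

$$b^4\lesssim h^4+r^2\lambda m.\tag{8}$$

Let $J=I\cup\operatorname{supp}(u)$. Lemmas 1 and 4 give

$$\|(\nabla S_n+H\Delta)_J\|\lesssim\|\Delta\|^2+b^2+\sqrt k\,\epsilon.\tag{9}$$

By (7), $\Delta^T\nabla S_n\ge\lambda m-Cb^2\|\Delta\|$. Combining this with (9), for small $r$, yields

$$\|\Delta\|^2+\lambda m\lesssim(b^2+\sqrt k\,\epsilon)\|\Delta\|,\qquad\text{so}\qquad\|\Delta\|^2+\lambda m\lesssim b^4+k\epsilon^2.$$

Using (8) and absorbing the term $r^2\lambda m$, we obtain $\|\Delta\|^2+\lambda m+b^4\lesssim h^4+k\epsilon^2$. By (9), the same bound holds for $\|(\nabla S_n)_J\|^2$. So (7) implies

$$\sum_{j:u_j\ne0}\big(\lambda|u_j|^q+\lambda^2|u_j|^{2q-2}\big)\lesssim h^4+k\epsilon^2.$$

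Since $\lambda\gtrsim\tau^{2-q}$, each summand is $\gtrsim\tau^2$: use its first term if $|u_j|\ge\tau$ and its second otherwise. Thus $k\tau^2\lesssim h^4+\delta k\tau^2$. As $h^4=o(\tau^2)$, this is impossible for small $\delta$ and large $n$. Hence $u=0$ at every stationary point in $B_r$.

For uniqueness, consider $Q$ on the ball $\{\|\beta\|\le r,\ u=0\}$. There, $b(\beta)$ and its first two derivatives are $O(h)$. By (2) and Lemmas 1 and 3, the quantities

$$\partial_bS_n=b\,\partial_c^2S_n,\qquad\nabla_I\partial_bS_n=b\,\nabla_I\partial_c^2S_n,\qquad\partial_b^2S_n=\partial_c^2S_n+b^2\partial_c^4S_n$$

are all $O(1)$. The chain rule gives

$$\nabla_I^2Q(\beta)=-H_I+O(\|\beta\|+h+\epsilon/h).\tag{10}$$

So $Q$ is strictly concave on this ball and has at most one stationary point in it.

By Lemma 2, a global maximizer exists and lies in $B_r$. It must be this stationary point, and its support is $A$ by the choice of $r$. It therefore also solves the oracle problem uniquely. ∎

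*Proof of Theorem 2.* Since $r$ in Lemma 2 is arbitrary, $\hat\beta=o_p(1)$. By (10), $\{H_I+o_p(1)\}\hat\beta=\nabla_IQ(0)$. By (2) and Lemmas 1 and 3,

$$\nabla_IQ(0)=\nabla_IG(0,h)+h^2\{\psi+o_p(1)\}.$$

The first term is the centered version of $\sum_iw_i\phi_h(\theta_0^TZ_i)Z_{iI}$. A change of variable in the first biomarker shows that $nh$ times its covariance tends to $V$. After scaling by $\sqrt{nh}$, the third absolute moments of its summands add up to $O\{(nh)^{-1/2}\}$. Lyapunov's theorem gives $\sqrt{nh}\,\nabla_IG(0,h)\xrightarrow{d}\mathcal N(0,V)$.

This proves the rate, and the limit law when $nh^5=O(1)$. Finally, $F_0-F(\hat\theta)\lesssim\|\hat\beta\|^2$ by Lemma 1. ∎

### S.4 Proof of Theorem 3

We apply Lemmas 2–4 with $\bar\Lambda=2\Lambda$, and constants may now depend on $\Lambda$. Put

$$t_n=\{2v\log p/(nh)\}^{1/2}=\{\sqrt{2v\Lambda}+o(1)\}\tau.$$

Thus $\Lambda<\Lambda^*$ exactly when $\lim t_n/\tau<\kappa M_q$.

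For $\beta+u\in B_r$, write $b=b(\beta+u)$, $b_0=b(\beta)$ and $m=\|u\|_q^q$. Then $b^2=h^2\{N(\beta)^q+m\}^{2/q}$ and $N(\beta)=1+O(r)$. Convexity and superadditivity of $x^{2/q}$ give

$$b^2-b_0^2\ge\max\{(1-Cr)(2/q)h^2m,\ h^2m^{2/q}\}.\tag{11}$$

**Lemma 5.** *For each $\gamma\in(0,1)$ and all sufficiently small $r$, w.h.p. every $\beta+u\in B_r$ satisfies*

$$Q(\beta+u)-Q(\beta)\le(1+\gamma)t_n\|\bar u\|_1-(1-\gamma)\frac\kappa2\big(\|\bar u\|^2+b^2-b_0^2\big).$$

*Proof.* **Step 1: a martingale.** Fix $1\le k\le K$, distinct null indices $j_1,\dots,j_k$, and nonzero numbers $x_1,\dots,x_k$ with $\sum_lx_l^2\le r^2$. Fix also $\|\beta\|\le r$ and $\sigma\in[(1-Cr)h,2r]$. For $0\le l\le k$, set

$$\Delta^{l}=\beta+\sum_{l'\le l}x_{l'}e_{j_{l'}},\qquad\sigma_l^2=\sigma^2+\sum_{l'>l}x_{l'}^2,\qquad U_l=S_n(\Delta^{l},\sigma_l).$$

Let $\mathcal F_l$ be generated by the data on the relevant biomarkers and on biomarkers $j_1,\dots,j_l$. Since $\mathbb E\Phi\{(a+xW)/\sigma\}=\Phi(a/\sqrt{\sigma^2+x^2})$, condition (C5) makes $U_l$ a martingale.

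Put $D_l=(U_l-U_{l-1})/|x_l|$ and $a_i=(\theta_0+\Delta^{l-1})^TZ_i$. Then $D_l=\sum_iw_ig_i(Z_{ij_l})$, where

$$g_i(\xi)=\frac1{|x_l|}\Big[\Phi\Big(\frac{a_i+x_l\xi}{\sigma_l}\Big)-\mathbb E_W\Phi\Big(\frac{a_i+x_lW}{\sigma_l}\Big)\Big].$$

We have $|g_i(\xi)|\lesssim(1+|\xi|)/h$. The Gaussian Poincaré inequality $\operatorname{Var}g(W)\le\mathbb Eg'(W)^2$ gives

$$\operatorname{Var}_Wg_i(W)\le\mathbb E_W\phi_{\sigma_l}^2(a_i+x_lW)=\frac R{\sigma_l}\,\phi_{\sigma_l'}(a_i),\qquad\sigma_l'^2=\sigma_l^2/2+x_l^2.$$

Let $V_l=\operatorname{Var}(D_l\mid\mathcal F_{l-1})$. Let $\mathcal E$ be the event on which Lemma 3 holds and $\max_{ij}|Z_{ij}|\le n$. By (5), for small $r$, on $\mathcal E$ we have

$$V_l\le(1+\gamma/2)\,v/(nh).$$

Take $\vartheta=t_nnh/v$, so that $|\vartheta w_ig_i(\xi)|\lesssim\tau(1+|\xi|)$. The inequality $e^y\le1+y+y^2/2+|y|^3e^{|y|}$ gives

$$\log\mathbb E(e^{\vartheta D_l}\mid\mathcal F_{l-1})\le\vartheta^2V_l/2+Cn\tau^3.$$

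Hence $\exp\sum_{l\le k}(\vartheta D_l-\vartheta^2V_l/2-Cn\tau^3)$ has expectation at most one. Now $\vartheta t_n=2\log p$, $\vartheta^2v/(2nh)=\log p$ and $n\tau^3=o(\log p)$. Markov's inequality yields

$$\mathbb P\Big(\sum_{l\le k}D_l>(1+\gamma/2)kt_n,\ \mathcal E\Big)\le p^{-k\{1+\gamma/2-o(1)\}}.\tag{12}$$

**Step 2: uniformity.** The identity

$$\Phi\{(a+x\xi)/\sigma\}-\Phi(a/\sigma)=x\xi\int_0^1\phi_\sigma(a+yx\xi)\,dy$$

cancels the denominator $|x_l|$ in $g_i$. So on $\mathcal E$, for fixed indices and fixed signs of the $x_l$, the sum $\sum_lD_l$ is $n^C$-Lipschitz in $(\beta,x,\sigma)$. A net of $p^kn^{Ck}$ points, counting indices and signs, approximates it within $1/n$. Since $\log n=o(\log p)$, we may sum (12) over the net and over $k$. Thus w.h.p., simultaneously for all the choices in Step 1,

$$\sum_{l\le k}D_l\le(1+\gamma)kt_n.\tag{13}$$

**Step 3: summation by parts.** If $u=0$ there is nothing to prove. Otherwise, list the nonzero entries of $\bar u$ as $x_1,\dots,x_k$ in decreasing order of magnitude, and take $\sigma=b$. The first $k'$ steps of this martingale form the martingale of Step 1 for $x_1,\dots,x_{k'}$ with terminal bandwidth $\sigma_{k'}\le2r$. So (13) bounds every partial sum. With $x_{k+1}=0$,

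$$U_k-U_0=\sum_{k'=1}^k\big(|x_{k'}|-|x_{k'+1}|\big)\sum_{l\le k'}D_l\le(1+\gamma)t_n\|\bar u\|_1.$$

**Step 4: the endpoints.** We have $U_k=S_n(\beta+\bar u,b)$. By Lemma 4, (11) and $m^{1/q}\le m+m^{2/q}$,

$$|Q(\beta+u)-U_k|\lesssim h^{1+1/q}m^{1/q}=o(1)\,(b^2-b_0^2).$$

Also $U_0=S_n(\beta,\sigma_0)$ with $\sigma_0^2=b^2+\|\bar u\|^2$. By (2) and Lemmas 1 and 3,

$$U_0-Q(\beta)=\int_{b_0}^{\sigma_0}t\,\partial_c^2S_n(\beta,t)\,dt\le-\tfrac12\{\kappa-Cr-o(1)\}(\sigma_0^2-b_0^2).$$

Adding the last three displays proves the lemma. ∎

Conditions (C1)–(C4) also hold for the relevant biomarkers alone. So Theorems 1 and 2 with $p=s$ apply to the oracle estimator. We write it as $\tilde\beta$ in our coordinates.

*Proof of Theorem 3(a).* By (11) and the definition of $M_q$,

$$\tfrac12\big(\|\bar u\|^2+b^2-b_0^2\big)\ge(1-Cr)\sum_j\Big(\frac{\bar u_j^2}2+\frac{h^2|\bar u_j|^q}q\Big)\ge(1-Cr)M_q\tau\|\bar u\|_1.$$

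For small $\gamma$ and $r$, Lemma 5 now gives $Q(\beta+u)<Q(\beta)$ whenever $\beta+u\in B_r$ and $u\ne0$. By Lemma 2, every global maximizer has $u=0$ and is therefore the oracle estimator. ∎

*Proof of Theorem 3(b).* We first improve on the oracle value. For a small constant $a>0$, set

$$k=\lfloor a\tau^{-q}\rfloor,\qquad x=y_q\tau,\qquad b=h\{N(\tilde\beta)^q+kx^q\}^{1/q}=h\{1+O(a)+o_p(1)\}.$$

Given the data on the relevant biomarkers, the derivatives $\partial_jS_n(\tilde\beta,b)$ at null indices $j$ are independent centered normal variables. By (5) and $\phi_b^2=(R/b)\phi_{b/\sqrt2}$, their common variance is $\hat V=\{v+o_p(1)\}/(nb)$.

The number of these derivatives exceeding $(1-a)(2\hat V\log p)^{1/2}$ is binomial with mean $p^{1-(1-a)^2-o(1)}$. This exceeds every power of $n$, so w.h.p. there are at least $k$ of them. Let $u$ equal $x$ on $k$ such coordinates and zero elsewhere. Then $b(\tilde\beta+u)=b$.

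Under (C5), $F(tu)=\mathbb EF(t\|u\|We)$, so $u^THu=\kappa\|u\|^2$. Also $\sqrt k\,\epsilon/b\lesssim\sqrt a$. Taylor's theorem with Lemmas 1 and 3 gives, w.h.p.,

$$S_n(\tilde\beta+u,b)-S_n(\tilde\beta,b)\ge(1-Ca)t_nkx-(\kappa+C\sqrt a)\,kx^2/2.$$

By (2),

$$S_n(\tilde\beta,b)-Q(\tilde\beta)\ge-(\kappa+Ca)\,h^2kx^q/q.$$

Add these inequalities and fix $a$ small enough. Since $\lim t_n/\tau>\kappa M_q$,

$$\max Q-Q(\tilde\beta)\ge kx\{(1-Ca)t_n-(\kappa+C\sqrt a)M_q\tau\}\gtrsim k\tau^2\gtrsim h^2.\tag{14}$$

Now let $\beta+u\in B_r$ be any global maximizer. Since $Q(\beta)\le Q(\tilde\beta)$, Lemma 5, (11) and (14) give

$$h^2+\|\bar u\|^2+h^2\|u\|_q^2\lesssim\tau\|\bar u\|_1.\tag{15}$$

Put $\chi=q/(2-q)$, so that $\tau=h^{1+\chi}$. Hölder's inequality gives $\|\bar u\|_1\le\|u\|_q^\chi\|\bar u\|^{1-\chi}$. With $y=\|\bar u\|/h$ and $z=\|u\|_q$, (15) implies

$$1+y^2+z^2\lesssim z^\chi y^{1-\chi}.$$

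Hence $y$ and $z$ are bounded above and away from zero. It follows that $N\asymp1$ and $\|u-\bar u\|\lesssim\zeta=o(h)$. Therefore $\|\hat\omega_{A^c}\|=\|u\|/N\asymp h$, and $F_0-F(\hat\theta)\gtrsim\|u\|^2\gtrsim h^2$.

Finally, (15) gives $\|\bar u\|_1\gtrsim h^2/\tau$. The number of nonzero entries of $u$ is thus at least

$$\|\bar u\|_1^2/\|\bar u\|^2\gtrsim h^2/\tau^2=h^{-2q/(2-q)}.\qquad∎$$

### S.5 Proofs of Theorems 4 and 5

*Proof of Theorem 4.* If some solution of (1) is supported within $A$, then the oracle problem has a solution, and each of its solutions solves (1). Choose one, $\tilde\theta$, as a measurable function of the data on the relevant biomarkers. Adding $x$ to null coordinate $j$ and renormalizing gives the value

$$S_n\{\tilde\theta+xe_j;\ h(1+|x|^q)^{1/q}\},$$

which must be maximal at $x=0$.

If $q>1$, this requires $\partial_jS_n(\tilde\theta;h)=0$. Conditionally on the relevant data, that derivative is a nondegenerate normal variable, which proves (a).

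If $q=1$, by (2) it requires $|\partial_jS_n(\tilde\theta;h)|\le h^2|\partial_c^2S_n(\tilde\theta;h)|$ for every null $j$. Apply Lemmas 1–3 to the relevant biomarkers alone, with $\epsilon^2=\log(ns)/(nh)$. They show that $N(\tilde\beta)\to1$ in probability and that, w.h.p., the right side is $O(h^2)$. They also show that, w.h.p., the conditional variance of $\partial_jS_n$ is $\gtrsim1/(nh)\asymp h^4$. The $p-s$ requirements are conditionally independent, and each has conditional probability at most $e^{-1/C}$. This proves (b). ∎

*Proof of Theorem 5.* The iterates stay in $\{L\ge F_0-\eta\}$, which is compact by Lemma 2. Since $L$ is twice continuously differentiable, there is a finite data-dependent $C_n$ such that, on this set and for $t\le1$,

$$L(z_t,c_t)\ge L(z,c)+(t-C_nt^2)\|g\|^2.$$

The accepted steps are therefore bounded away from zero. Since $L$ is bounded, $g\to0$, and every accumulation point has $g=0$. The map $z\mapsto\omega(z)$ is a diffeomorphism on each pattern of signs and zeros, so such a point is stationary in the sense of Section 2.2. By Theorem 1 there is only one, and the whole sequence converges to it.

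For the last claim, scale the pilot so that it converges to $\theta_0$. Truncation gives a best approximation with $\lceil\log n\rceil$ nonzero coefficients, so it at most doubles the error once $\lceil\log n\rceil\ge s$. The truncated coefficients have $\ell_q$ norm $O_p\{(\log n)^{1/q}\}$. Hence $\|\Delta\|+b(\Delta)=o_p(1)$ at the starting point. By Lemmas 1 and 2, its criterion value is $F_0+o_p(1)$. ∎
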